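# Optimal complexity of second-order composite minimization in general norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the guarantees of the Contracting-Domain Newton Method of Doikov and Nesterov can be improved. The objective is the sum of a convex function with $(H,\nu)$-Hölder continuous Hessian and a known $\mu$-strongly convex term whose domain has diameter $D$, all measured in the same norm. For $\kappa=HD^\nu/\mu\ge1$, their linear rate gives $O(\kappa^{1/(1+\nu)}\ln(HD^{2+\nu}/\varepsilon))$ oracle calls. For fixed $\nu\in(0,1]$, we show that the complexity, in the worst case over norms and dimensions, is of the order
$$
\min\Big\{\big(HD^{2+\nu}/\varepsilon\big)^{\frac1{1+\nu}},\ \ \kappa^{\frac1{2+\nu}}+\ln\ln\big(HD^{2+\nu}/\varepsilon\big)\Big\}.
$$
Thus, for Lipschitz Hessians, the exponent $1/2$ can be reduced to $1/3$, but not to the Euclidean value $2/7$. The upper bound is attained by an affine-invariant method that uses no parameters of the class and solves its convex subproblems exactly. The lower bound holds for randomized methods that query any local oracle within the domain. For deterministic methods in the $\ell_q$-norm, $q\ge2$, we show that the optimal exponent of $\kappa$ is $1/(2+\nu+\nu/q)$.

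## 1 Introduction

In Euclidean space, the global complexity of second-order methods on strongly convex problems is well understood. Let the Hessian be $H$-Lipschitz, let $\mu$ be the parameter of strong convexity, and let $D$ bound the distance to the solution. Cubic regularization [17] reaches the region of fast local convergence in $O(\kappa^{1/2})$ steps, where $\kappa=HD/\mu$. Acceleration reduces the exponent to $1/3$ [16], and then to $2/7$ [15, 1]. The last value is optimal [1]. For Hölder continuous Hessians it becomes $2/(4+3\nu)$ [18, 4].

Doikov and Nesterov [12] considered composite problems with bounded domain in an *arbitrary* norm. Their Contracting-Domain Newton Method never uses the norm, and it converges as $O(HD^{2+\nu}/k^{1+\nu})$. For a strongly convex composite term, their Theorem 2 gives two further bounds in terms of $\kappa=HD^\nu/\mu$. A parameter-free version converges as $O(\kappa HD^{2+\nu}/k^{2+2\nu})$. A version that knows $\kappa$ and $\nu$ converges linearly, with complexity factor $\kappa^{1/(1+\nu)}$.

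The Euclidean theory does not tell us how much these two bounds can be improved. Accelerated second-order methods exist in general norms [13, 8, 11], but their estimates involve a prox-function, whose variation cannot in general be bounded through $D$ independently of the dimension [9]. For $\mu=0$, the lower bounds of [14, 8] show that the rate $1/k^{1+\nu}$ is optimal on the cube, up to logarithms. For strongly convex composite terms in general norms, the closest work is that of Diakonikolas and Guzmán [10], who obtain nearly matching bounds under first-order smoothness. To our knowledge, the second-order complexity for $\mu>0$ has not been determined before.

We find it, up to absolute constants, for all values of the parameters. Section 3 expresses the answer as one integral and evaluates it. The main complexity factor is $\kappa^{1/(2+\nu)}$.

In Section 4, we give a method that attains this bound. Like the methods of [12], it is affine-invariant and produces accuracy certificates. It needs none of $\nu,H,D,\mu$. Its trust region is a level set of the current lower model of the objective.

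Section 5 contains the matching lower bound, which holds in high dimension for a suitable norm. In Section 6, we treat the $\ell_q$-norms, where for $\nu=1$ the optimal exponent moves from $2/7$ to $1/3$ as $q$ grows from $2$ to $\infty$. Section 7 discusses the limits of these results. The proofs are in the Appendix.

## 2 Problem class and notation

We consider the problem
$$
F^*=\min_x\ \big\{F(x):=f(x)+\psi(x)\big\}.
$$
Here $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, with domain $Q$. The function $f$ is convex on $Q$ and twice continuously differentiable there. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and measure matrices in the induced operator norm. As in [12], we assume that for all $x,y\in Q$ and $\psi'(x)\in\partial\psi(x)$,
$$
\begin{gathered}
\|x-y\|\le D,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu,\\
\psi(y)\ge\psi(x)+\langle\psi'(x),y-x\rangle+\tfrac\mu2\|y-x\|^2,
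\end{gathered}\tag{1}
$$
where $\nu\in[0,1]$, $H,D>0$ and $\mu\ge0$. Integration gives
$$
\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_*\le H\|y-x\|^{1+\nu}.\tag{2}
$$
We write
$$
E:=HD^{2+\nu},\qquad \kappa:=HD^\nu/\mu .
$$

A method knows $\psi$ and accesses $f$ through an oracle. We count oracle calls only. Our upper bounds use the oracle $(f(x),\nabla f(x),\nabla^2f(x))$. Our lower bounds allow any *local* oracle, meaning one that gives the same answer at $x$ for two functions that coincide near $x$. Such an oracle may return derivatives of any order.

Constants in $O(\cdot)$ and $\asymp$ are absolute, unless a subscript $\nu$ indicates dependence on $\nu$.

## 3 Complexity of the problem class

For $t>0$, define
$$
\Gamma_1(t):=\Big(\frac tE\Big)^{\frac1{1+\nu}},\qquad
\Gamma_2(t):=\Big(\frac{\mu^{2+\nu}}{H^2t^\nu}\Big)^{\frac1{4+3\nu}},\qquad
\Gamma:=\max\{\Gamma_1,\Gamma_2\}.
$$
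The value $\Gamma(t)$ measures the relative progress that one oracle call can guarantee when the residual is $t$. The first term comes from the bounded domain, and the second from strong convexity. For $0<\varepsilon\le E$, put
$$
I(\varepsilon):=\int_\varepsilon^E\frac{dt}{t\,\ln(1+\Gamma(t))}.
$$
Theorems 1 and 2 below show that $I(\varepsilon)$ is the complexity of class (1), up to absolute multiplicative and additive constants.

The two terms exchange roles at
$$
t_c:=E\min\big\{1,\kappa^{-\frac{1+\nu}{2+\nu}}\big\},\qquad t_c:=0\ \text{ if }\mu=0.
$$
Namely, $\Gamma=\Gamma_2$ on $(0,t_c]$ and $\Gamma=\Gamma_1$ on $(t_c,E]$. If $1\le\kappa<\infty$, then $\Gamma_1(t_c)=\Gamma_2(t_c)=\kappa^{-1/(2+\nu)}$.

**Lemma 1.** *Let $1\le\kappa<\infty$ and $\varepsilon\le E/16$. For $\nu\in(0,1]$,*
$$
1+I(\varepsilon)\ \asymp_\nu\ \min\Big\{\Big(\frac E\varepsilon\Big)^{\frac1{1+\nu}},\ \kappa^{\frac1{2+\nu}}+\ln\ln\frac E\varepsilon\Big\}.
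$$
*For $\nu=0$,*
$$
1+I(\varepsilon)\ \asymp\ \min\Big\{\frac E\varepsilon,\ \sqrt\kappa\,\ln\Big(2+\frac E{\varepsilon\sqrt\kappa}\Big)\Big\}.
$$

## 4 Level-Constrained Newton Method

A *state* is a pair $(x,\phi)$, where $x\in Q$ and $\phi$ is the sum of $\psi$ and an affine minorant of $f$ on $Q$. Its *gap* is
$$
\ell:=F(x)-\phi^*\ \ge\ F(x)-F^*,\qquad \phi^*:=\min_Q\phi .
$$
For $z\in Q$, denote $L_z(u):=f(z)+\langle\nabla f(z),u-z\rangle+\psi(u)$.

> **Algorithm 1: Trial step**
>
> **Input:** a state $(x,\phi)$ with gap $\ell>0$, and $\gamma\in(0,1]$.
>
> 1. Take $v\in\operatorname{Argmin}\phi$. Set $y:=(1-\gamma)x+\gamma v$ and
> $$\Omega(u):=\langle\nabla f(y),u-v\rangle+\tfrac\gamma2\langle\nabla^2f(y)(u-v),u-v\rangle+\psi(u).$$
> 2. Compute
> $$w\in\operatorname*{Argmin}_{u\in Q}\big\{(1-\gamma)\phi(u)+\gamma\,\Omega(u):\ \phi(u)\le\phi^*+\gamma\ell\big\}$$
> and a Lagrange multiplier $\lambda\ge0$ of the constraint. Set $\tau:=\gamma/(1+\lambda)$.
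> 3. Set $z:=(1-\gamma)x+\gamma w$ and $\phi_+:=(1-\tau)\phi+\tau L_z$. Let $x_+$ be the one of $x,z$ with the smaller value of $F$.
>
> **Output:** the state $(x_+,\phi_+)$ and its gap $\ell_+$.

The minima exist because $\psi$ is closed and $Q$ is bounded. The multiplier exists because $v$ is strictly feasible. A trial step makes two oracle calls, at $y$ and $z$. The dual problem in Step 2 is one-dimensional. Evaluating its objective amounts to minimizing a convex quadratic plus $\psi$, which is the subproblem of [12].

Without the constraint, this is a Newton step for a contracted objective, as in [13, 11]. Reducing the weight from $\gamma$ to $\tau$ is related to the momentum damping of [6]. Here the constraint determines the damping without reference to a norm.

The analysis uses $\psi$ only through the quantity
$$
\rho(t):=\sup\big\{\|u-v\|:\ \Phi=\psi+\text{affine},\ v\in\operatorname{Argmin}\Phi,\ \Phi(u)\le\Phi(v)+t\big\}.
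$$
By (1), $\rho(t)\le\min\{D,\sqrt{2t/\mu}\}$.

**Lemma 2.** *Let $\delta:=H\,(\gamma\rho(\gamma\ell))^{2+\nu}$. If $\delta\le\gamma\ell$, then*
$$
\ell_+\le(1-\gamma)\ell+\delta.\tag{3}
$$
*In particular, if $\gamma\le\Gamma(\ell)/2$, then*
$$
\ell_+\le\Big(1-\gamma+\frac{\gamma^2}{\Gamma(\ell)}\Big)\ell.\tag{4}
$$

Since the gap is computable, a suitable $\gamma$ can be found by halving.

> **Algorithm 2: Level-Constrained Newton Method**
>
> **Initialization.** Choose $\bar x\in Q$. Let $x$ minimize the sum of $\psi$ and the second-order Taylor polynomial of $f$ at $\bar x$. Set $\phi:=L_x$.
>
> **While $\ell>\varepsilon$, perform a stage:**
>
> 1. Set $t:=\ell$ and $\gamma:=1$.
> 2. Make a trial step. If $\ell_+\le(1-\gamma/2)\ell$, accept the new state. Otherwise keep the old state and halve $\gamma$.
> 3. Repeat Step 2 until $\ell\le t/2$.

**Theorem 1.** *Suppose that (1) holds in some norm, and let $0<\varepsilon\le E$. Algorithm 2 stops with $F(x)-F^*\le\ell\le\varepsilon$ after $O(1+I(\varepsilon))$ oracle calls.*

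The method does not depend on the norm or on the parameters. So the bound holds for the best choice of them for which (1) is valid.

## 5 Lower complexity bound

The usual hard function on a cube is a maximum of shifted coordinates, smoothed locally [14, 8]. The smoothings in these papers lose logarithmic factors. We avoid the loss by nesting a smooth maximum of two arguments. Such two-argument maxima are standard [2, 3], but we need a particular one. Let
$$
\theta(u):=\frac12\int_0^\infty(u-1-s)_+\,s^2e^{-s}\,ds .
$$
Its useful property is that $\theta''$ and $|\theta'''|$ are bounded by $1-\theta'$. For $u=(u_0,\dots,u_k)$, define
$$
T_k:=u_k,\qquad T_i:=u_i+\theta(T_{i+1}-u_i)\quad(0\le i<k),\qquad M_k(u):=T_0 .
$$

**Lemma 3.** *The function $M_k$ is convex and of class $C^3$. Moreover:*

1. *Its gradient is a probability vector, and $u_k-4k\le M_k(u)\le\max_iu_i$.*
2. *In the $\ell_\infty$-norm, $\|\nabla^2M_k(u)-\nabla^2M_k(u')\|\le32\|u-u'\|_\infty^\nu$ for every $\nu\in[0,1]$.*
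3. *If $u_j<u_i+1$ for all $j>i$, then $M_k(u)=M_i(u_0,\dots,u_i)$.*

One copy of $M_k$ explains the exponent. Scale it so that it decreases by about $t$ from the center to a vertex of a $k$-dimensional cube of diameter $D$. Smoothness allows $t\asymp E/k^{1+\nu}$. The regularizer $\frac\mu2\|x\|_2^2$ is of order $\mu kD^2$ at that vertex. It is smaller than $t$ as long as $k^{2+\nu}$ is small compared with $\kappa$.

To obtain the whole integral $I(\varepsilon)$, we link copies of $M_k$ at decreasing scales. The last coordinate of each copy activates the next copy. Bai [3] uses a different construction with successive scales in the Euclidean setting.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all $\nu\in[0,1]$, $H,D>0$, $\mu\ge0$ and $0<\varepsilon\le E$, there exist a dimension $n$, a norm, a function $\psi$ and a finite family of convex functions $f$, all satisfying (1), on which no method is faster than $cI(\varepsilon)-C$. Precisely, consider any randomized method that makes at most $cI(\varepsilon)-C$ calls to a local oracle at points of $Q$. For some $f$ in the family, its output $x$ satisfies $F(x)-F^*>\varepsilon$ with probability at least $1/2$.*

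The method in this theorem may know the norm and all the parameters. Hence, in the worst case over norms, affine invariance and universality together cost only a constant factor.

## 6 Problems in $\ell_q$-norms

The main examples of domains in [12] are $\ell_q$-balls. For $2\le q\le\infty$, with $1/\infty:=0$, denote
$$
\alpha:=1+\nu+\frac{2+\nu}q,\qquad K:=\kappa^{\frac1{2+\nu+\nu/q}},\qquad N_q:=\min\big\{(E/\varepsilon)^{1/\alpha},\,K\big\}.
$$

**Theorem 3.** *Let $\|\cdot\|=\|\cdot\|_q$ with $2\le q\le\infty$. Let $\nu\in(0,1]$, $1\le\kappa<\infty$ and $\varepsilon\le E/16$.*

1. *There is a deterministic method, using $q$ and $D$, that solves every problem (1) to accuracy $\varepsilon$ in $O_\nu(N_q+\ln\ln(E/\varepsilon))$ oracle calls.*
2. *Let $n\ge N_q$, and let $\psi$ be $\frac\mu2\|x\|_2^2$ restricted to the ball $\|x\|_q\le D/2$. Every deterministic method with a local oracle needs at least $\lfloor2^{-20}N_q\rfloor$ calls to guarantee accuracy $\varepsilon$ for all convex $f$ satisfying (1).*

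The exponent $1/\alpha$ is the one found in [8] for general convex problems. For $q=2$, the factor $K$ recovers the Euclidean exponent $2/(4+3\nu)$. For $\nu=1$, it equals $\kappa^{q/(3q+1)}$. In particular, for deterministic methods the exponent $1/3$ is already necessary for ridge regularization with box constraints.

## 7 Discussion

For Lipschitz Hessians and large $\kappa$, the optimal worst-case behavior has two phases. Up to a small multiple of $\kappa^{1/3}$ calls, the best guaranteed residual after $k$ calls is of order $HD^3/k^2$. In this phase the basic method of [12] is optimal, and strong convexity does not help. After a large multiple of $\kappa^{1/3}$ calls, the gap of Algorithm 2 decreases doubly exponentially. In comparison, the strongly convex bounds of [12] improve on $HD^3/k^2$ only when $k$ is at least of order $\kappa^{1/2}$.

We have assumed exact solutions of the subproblems and have not estimated their arithmetic cost. The lower bounds need a dimension that grows with the number of calls. For a fixed $\ell_q$-norm, our lower bound covers deterministic methods only, and it leaves an additive double logarithm unmatched.

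## References

[1] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.

[2] D. Azagra. Global and fine approximation of convex functions. *Proc. London Math. Soc.*, 2013.

[3] C. S. Bai. Tight lower bounds under matched high-order Hölder smoothness and uniform convexity. arXiv:2611.05527, 2026.

[4] C. S. Bai, B. Bullins. Tight lower bounds under asymmetric high-order Hölder smoothness and uniform convexity. *ICLR*, 2025.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[6] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.

[7] J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.*, 1936.

[8] J. P. Contreras, C. Guzmán, D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.

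[9] A. d'Aspremont, C. Guzmán, M. Jaggi. An optimal affine invariant smooth minimization algorithm. arXiv:1301.0465.

[10] J. Diakonikolas, C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications to regression problems. arXiv:2101.11041, 2021.

[11] N. Doikov. Primal acceleration of Newton's method. arXiv:2608.21359, 2026.

[12] N. Doikov, Yu. Nesterov. Convex optimization based on global lower second-order models. arXiv:2006.08518, 2020.

[13] N. Doikov, Yu. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.

[14] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[15] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

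[16] Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.*, 2008.

[17] Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[18] C. Song, Y. Jiang, Y. Ma. Unified acceleration of high-order algorithms under general Hölder continuity. *SIAM J. Optim.*, 2021.

[19] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. Preprint, 2017.

---

# Appendix

## A Proof of Lemma 1

Put $K:=\kappa^{1/(2+\nu)}$. We use $a\ln2\le\ln(1+a)\le a$ for $a\in[0,1]$.

If $\varepsilon\ge t_c$, then $\Gamma=\Gamma_1\le1$ on $[\varepsilon,E]$. Integration gives $1+I(\varepsilon)\asymp(E/\varepsilon)^{1/(1+\nu)}\le K$, which proves both claims in this case. The same computation gives $1+I(t_c)\asymp K$.

Now let $\varepsilon<t_c$. For $\nu=0$, we have $\Gamma_2\equiv\kappa^{-1/2}$ and $t_c=E/\sqrt\kappa$. So $1+I(\varepsilon)\asymp\sqrt\kappa\,(1+\ln(t_c/\varepsilon))$, as required.

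For $\nu>0$, set $A:=\Gamma_2(\varepsilon)$. The substitution $a=\Gamma_2(t)$ gives
$$
I(\varepsilon)-I(t_c)=\frac{4+3\nu}\nu\int_{1/K}^A\frac{da}{a\ln(1+a)}.
$$
The range $a\le3$ contributes $O_\nu(K)$, and $\ln(1+a)\asymp\ln a$ for $a\ge3$. Therefore
$$
1+I(\varepsilon)\asymp_\nu K+\ln\ln\max\{3,A\}.
$$
Since
$$
(4+3\nu)\ln A=\nu\ln(E/\varepsilon)-(2+\nu)\ln\kappa,\tag{5}
$$
the numbers $\ln\ln\max\{3,A\}$ and $\ln\ln(E/\varepsilon)$ differ by $O_\nu(K)$. Finally, $(E/\varepsilon)^{1/(1+\nu)}\ge\max\{K,\ln\ln(E/\varepsilon)\}$. So the minimum in the lemma is within a factor of two of its second term. ∎

## B Convergence of the Level-Constrained Newton Method

### B.1 Proof of Lemma 2

We first bound $\phi_+(w)$ from below. Then we show that $w$ almost minimizes $\phi_+$.

The function $L_z$ is convex and $L_z\le F$. Hence
$$
\gamma L_z(w)+(1-\gamma)F(x)\ge L_z(z)=F(z).
$$
Since $0<\tau\le\gamma$, we also have $F(x_+)\le F(x)+\frac\tau\gamma(F(z)-F(x))$. Together, these give
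$$
\tau L_z(w)\ge\tau F(x)+\tfrac\tau\gamma\big(F(z)-F(x)\big)\ge F(x_+)-(1-\tau)F(x).
$$
Consequently,
$$
F(x_+)-\phi_+(w)\le(1-\tau)\big(F(x)-\phi(w)\big)\le(1-\gamma)\ell.\tag{6}
$$
The last inequality has two cases. If $\lambda=0$, then $\tau=\gamma$ and $F(x)-\phi(w)\le\ell$. If $\lambda>0$, the constraint is active, so $F(x)-\phi(w)=(1-\gamma)\ell$.

Write $\rho:=\rho(\gamma\ell)$ and $e:=\nabla f(z)-\nabla f(y)-\nabla^2f(y)(z-y)$. Feasibility of $w$ gives $\|w-v\|\le\rho$. As $z-y=\gamma(w-v)$, inequality (2) yields $\tau\|e\|_*\rho\le\delta$.

The point $w$ minimizes the Lagrangian over $Q$, so it minimizes $(1-\tau)\phi+\tau\Omega$. This function is $\psi$ plus a quadratic. By the optimality condition, $w$ remains a minimizer when the quadratic is replaced by its linearization at $w$. Up to a constant, the resulting function is
$$
\Phi(u):=\phi_+(u)-\tau\langle e,u\rangle .
$$
Take $u\in Q$ and let $b:=\Phi(u)-\Phi(w)\ge0$. If $b\le\gamma\ell$, then $\|u-w\|\le\rho$. Otherwise, the point $w+\frac{\gamma\ell}b(u-w)$ lies in the level set $\{\Phi\le\Phi(w)+\gamma\ell\}$, and so $\|u-w\|\le\rho b/(\gamma\ell)$. In both cases,
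$$
\phi_+(u)-\phi_+(w)\ge b-\delta\max\Big\{1,\frac b{\gamma\ell}\Big\}\ge-\delta,
$$
where we used $\delta\le\gamma\ell$. With (6), this proves (3).

For (4), let $\zeta:=\gamma/\Gamma(\ell)\le1/2$. It suffices to show that $\delta\le\zeta\gamma\ell$. If $\Gamma(\ell)=\Gamma_1(\ell)$, the bound $\rho\le D$ gives $\delta/(\gamma\ell)\le\zeta^{1+\nu}\le\zeta$. If $\Gamma(\ell)=\Gamma_2(\ell)$, the bound $\rho^2\le2\gamma\ell/\mu$ gives
$$
\frac\delta{\gamma\ell}\le2^{1+\nu/2}\,\gamma^{2+3\nu/2}\,\frac{H\ell^{\nu/2}}{\mu^{1+\nu/2}}
=2^{1+\nu/2}\zeta^{2+3\nu/2}\le\zeta .\qquad∎
$$

### B.2 Proof of Theorem 1

By the optimality condition and (2), the initial point $x$ minimizes $L_x-\langle e,\cdot\rangle$ for some $e$ with $\|e\|_*\le HD^{1+\nu}$. So the initial gap is at most $E$.

Suppose that during a stage every trial with $\gamma\le g$ is accepted. Then $\gamma\ge\min\{1,g/2\}$ throughout the stage. There are at most $\log_2\max\{1,2/g\}$ rejections, and each acceptance multiplies the gap by at most $1-\frac12\min\{1,g/2\}$. Thus
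$$
\text{reducing the gap by a fixed factor takes } O(1+1/g)\text{ trials.}\tag{7}
$$

The exponents of $t$ in $\Gamma_1$ and $\Gamma_2$ lie in $[-1,1]$. Hence, for $b\ge1$,
$$
\Gamma(t')\le b\,\Gamma(t)\qquad\text{whenever } t/b\le t'\le bt.\tag{8}
$$

Consider a stage that starts with gap $t$. By (8), $\Gamma(\ell)\ge\Gamma(t)/2$ at all of its trials. By (4), we may take $g=\Gamma(t)/4$ in (7). So the stage costs $O(1+1/\Gamma(t))$ calls.

The stage ends with gap at most $t/b$, where $b:=\max\{2,\Gamma(t)\}$. Indeed, if $\Gamma(t)\ge2$, then (4) applies to the first trial, with $\gamma=1$, and gives $\ell_+\le t/\Gamma(t)$. By (8),
$$
\int_{t/b}^t\frac{ds}{s\ln(1+\Gamma(s))}\ge\frac{\ln b}{\ln(1+b\Gamma(t))}\ge\frac19\Big(1+\frac1{\Gamma(t)}\Big).
$$
Here the middle expression is at least $\ln2/(2\Gamma(t))$ if $\Gamma(t)\le2$, and at least $1/3$ otherwise.

For all stages but the last, the intervals $(t/b,t]$ are disjoint and contained in $[\varepsilon,E]$. These stages therefore cost $O(I(\varepsilon))$ in total.

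Let the last stage start with gap $t>\varepsilon$. If $2t>E$, then $\Gamma(t)\ge1/2$. Otherwise, integrating over $[t,2t]$ and using (8) gives $I(\varepsilon)\ge\ln2/(2\Gamma(t))$. In both cases the last stage costs $O(1+I(\varepsilon))$. ∎

## C Lower complexity bound

### C.1 Proof of Lemma 3

We have $\theta(u)=\mathbb E(u-1-Z)_+$, where $Z\ge0$ has density $s^2e^{-s}/2$ and mean $3$. So $\theta$ is convex and vanishes for $u\le1$. By the inequalities of Jensen and Markov,
$$
(u-4)_+\le\theta(u)\le u_+,\qquad \theta'(u)\ge\tfrac34\ \text{ for }u\ge13.\tag{9}
$$
With $a:=(u-1)_+$, direct computation gives
$$
1-\theta'=\big(1+a+\tfrac{a^2}2\big)e^{-a},\qquad \theta''=\tfrac{a^2}2e^{-a},\qquad \theta'''=\big(a-\tfrac{a^2}2\big)e^{-a}.
$$
Thus $\theta\in C^3$, $0\le\theta'\le1$, and $\max\{\theta'',|\theta'''|\}\le1-\theta'$.

The function $(p,p')\mapsto p+\theta(p'-p)$ is convex. Its partial derivatives are nonnegative and sum to one. By backward induction, each $T_i$ is convex and its gradient is a probability vector. By (9),
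$$
T_{i+1}-4\le T_i\le\max\{u_i,T_{i+1}\}.
$$
This proves part 1, and also $T_{i+1}\le\max_{j>i}u_j$. Under the hypothesis of part 3, we get $T_{i+1}-u_i<1$. Hence $T_i=u_i$, which proves part 3.

For part 2, measure multilinear forms in the norm induced by $\ell_\infty$. We claim that $\|\nabla^2T_i\|\le4$ and $\|\nabla^3T_i\|\le32$. This is clear for $i=k$. Assume it for $i+1$, and put $W:=T_{i+1}-u_i$ and $\beta:=\theta'(W)$. Since $\|\nabla W\|_1\le2$, the chain rule gives
$$
\begin{aligned}
\|\nabla^2T_i\|&\le4\beta+2^2\,\theta''(W)\le4\beta+4(1-\beta)=4,\\
\|\nabla^3T_i\|&\le32\beta+3\cdot4\cdot2\,\theta''(W)+2^3|\theta'''(W)|\le32\beta+32(1-\beta)=32 .
\end{aligned}
$$
So the Hessians at $u$ and $u'$ differ by at most $\min\{8,32\|u-u'\|_\infty\}\le32\|u-u'\|_\infty^\nu$. ∎

### C.2 Linking the scales

**Lemma 4.** *For $1\le j\le J$, let integers $k_j\ge1$ and numbers $G_j>0$, $0<r_j\le R_j$ satisfy*

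- *(a) $r_j=R_j$ whenever $k_j>1$;*
- *(b) $G_j(k_j/R_j)^{1+\nu}\le2^{-16}H$, $\ 4\mu k_jr_j\le G_j$, and $r_1\le D/3$;*
- *(c) $G_{j+1}\le G_j$ and $R_{j+1}\le r_j/64$ for $j<J$.*

*Put $N:=\sum_jk_j$. There exist a norm, a function $\psi$ and a finite family of convex functions $f$ satisfying (1), with the following property. Every randomized method that makes at most $N-1$ local oracle calls in $Q$ has, for some $f$ in the family, residual at least $G_Jr_J/8$ with probability at least $1/2$.*

**Proof.** *Construction.* Split $s\in\mathbb R^N$ into consecutive blocks $(s_{j,1},\dots,s_{j,k_j})$. We also number the coordinates $s_1,\dots,s_N$ in this order. Put $S_j:=32k_j$ and define $u^j\in\mathbb R^{k_j+1}$ by
$$
u^j_i:=\frac{S_js_{j,i}}{R_j}\quad(1\le i\le k_j),\qquad u^1_0:=-2S_1,\qquad u^j_0:=\frac{4S_j\,s_{j-1,k_{j-1}}}{r_{j-1}}\quad(j\ge2).
$$
Consider the convex functions
$$
g_j(s):=\frac{G_jR_j}{S_j}\big(M_{k_j}(u^j)-u_0^j\big),\qquad g:=\sum_{j=1}^Jg_j .
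$$

The space of the problem is $(\mathbb R^m)^N$, with $m$ chosen below. The components of $x$ are indexed like those of $s$. Define
$$
\|x\|_{(j)}:=\max_i\|x_{j,i}\|_2,\qquad \|x\|:=\Big(\sum_j\|x\|_{(j)}^2\Big)^{1/2},\qquad Q:=\{x:\|x\|_{(j)}\le r_j\text{ for all }j\}.
$$
Let $\psi$ be $\frac\mu2\|x\|_2^2$ restricted to $Q$. For $\xi_1,\dots,\xi_N\in\{\pm m^{-1/2}\}^m$, set
$$
s_p(x):=\langle\xi_p,x_p\rangle,\qquad f_\xi(x):=g(s(x)).
$$

*Conditions (1).* Since $\|x\|\le\|x\|_2$, the function $\psi$ is $\mu$-strongly convex. By (b) and (c), the diameter of $Q$ is $2(\sum_jr_j^2)^{1/2}\le3r_1\le D$.

Let $B_j(h):=\max\{\|h\|_{(j-1)},\|h\|_{(j)}\}$, with $\|h\|_{(0)}:=0$. Then $B_j(h)\le\|h\|$ and $\sum_jB_j(h)^2\le2\|h\|^2$. Since $4/r_{j-1}\le1/R_j$ for $j\ge2$, a displacement $h$ changes $u^j$ by at most $S_jB_j(h)/R_j$ in $\ell_\infty$. By Lemma 3, condition (b) and the Cauchy–Schwarz inequality,
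$$
\begin{aligned}
\big|\langle(\nabla^2f_\xi(x)-\nabla^2f_\xi(y))h,h'\rangle\big|
&\le\sum_j32\,G_j\Big(\frac{S_j}{R_j}\Big)^{1+\nu}\|x-y\|^\nu B_j(h)B_j(h')\\
&\le H\|x-y\|^\nu\|h\|\|h'\|.
\end{aligned}
$$

*The residual is large if $s_N>-r_J/2$.* Consider $P(s):=g(s)+\frac\mu2\|s\|_2^2$ on the box $|s_{j,i}|\le r_j$. For $x\in Q$ we have $F(x)\ge P(s(x))$, with equality when $x_p=s_p\xi_p$ for all $p$. So $F(x)-F^*\ge P(s(x))-\min P$.

Let $s$ be a point of the box with $s_N>-r_J/2$. Take the first $j$ with $s_{j,k_j}>-r_j/2$. Then $u_0^j\le-2S_j$. Replace all coordinates of block $j$ by $-r_j$. At most three terms of $P$ change.

- The term $g_j$ decreases by at least $\frac38G_jr_j$. If $r_j=R_j$, Lemma 3 shows that $M_{k_j}$ goes from at least $-S_j/2-4k_j=-\frac58S_j$ to at most $-S_j$. Otherwise $k_j=1$, and $g_j=\frac{G_jR_j}{S_j}\theta(u_1^j-u_0^j)$. The argument of $\theta$ decreases by at least $S_jr_j/(2R_j)$ and stays at least $S_j=32$, so (9) applies.
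- The quadratic term increases by at most $\mu k_jr_j^2/2\le G_jr_j/8$.
- If $j<J$, the entry $u_0^{j+1}$ changes by at most $8S_{j+1}$. The derivative of $M_k(u)-u_0$ in $u_0$ lies in $[-1,0]$. So $g_{j+1}$ increases by at most $8G_{j+1}R_{j+1}\le G_jr_j/8$.

Therefore
$$
P(s)-\min P\ge G_jr_j/8\ge G_Jr_J/8.\tag{10}
$$

*One call reveals one direction.* Choose $\eta\in(0,r_J/2]$ so small that, for every $p$, the condition $|s_p|<\eta$ makes all entries $u_i^j$ that depend on $s_p$ smaller than $1/2$ in absolute value. We claim that
$$
|s_p|<\eta\ \text{ for all }p\ge t\quad\Longrightarrow\quad g(s)=g(s_1,\dots,s_t,0,\dots,0).\tag{11}
$$
The blocks before the one containing $s_t$ do not involve $s_{t+1},\dots,s_N$. In the block containing $s_t$, part 3 of Lemma 3 removes all later entries. In each subsequent block, the same part with $i=0$ gives $g_j=0$. These statements apply both to $s$ and to its truncation, which proves (11).

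We finish with the standard argument of random directions [19, 5]. Draw the $\xi_p$ independently and uniformly, and fix the random choices of the method. We may assume that it makes exactly $N-1$ queries and outputs a point of $Q$, which we regard as its $N$-th point.

In an auxiliary run, answer the $t$-th query using the function $g(s_1(x),\dots,s_t(x),0,\dots,0)$. The $t$-th point $x^t$ of this run depends only on $\xi_1,\dots,\xi_{t-1}$. By Hoeffding's inequality, for $p\ge t$,
$$
\mathbb P\big(|\langle\xi_p,x_p^t\rangle|\ge\eta\big)\le2\exp\big(-m\eta^2/(2r_1^2)\big).
$$
Choose $m$ so that the right-hand side is at most $1/(2N^2)$. With probability at least $1/2$, none of these events occurs.

In that case, the hypothesis of (11) holds in a neighborhood of each $x^t$. By locality and induction on $t$, the auxiliary run coincides with the true run on $f_\xi$. Its output satisfies $|s_N|<\eta\le r_J/2$, so (10) applies. Averaging over the random choices of the method gives a fixed $\xi$ with the required property. ∎

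### C.3 Proof of Theorem 2

We first construct sequences that satisfy (a), (c) and
$$
G_j(k_j/R_j)^{1+\nu}\le H,\quad \mu k_jr_j\le G_j,\quad r_1\le D,\quad G_Jr_J\ge\varepsilon,\quad N\ge I(\varepsilon)/90.\tag{12}
$$
The constants in (b) are restored at the end.

*One block.* For $t\in(0,E]$ and $a:=\Gamma(t)$, define $k,r,R$ as follows, and set $G:=t/r$.

If $a\le1$, let
$$
k:=\lfloor1/a\rfloor\ge\frac1{2a},\qquad r=R:=\Big(\frac t{Ha^{1+\nu}}\Big)^{\frac1{2+\nu}} .
$$
Then $G(k/R)^{1+\nu}\le H$. Since $a\ge\Gamma_1(t)$, we have $r\le D$. Moreover,
$$
\Big(\frac{\mu r^2}{at}\Big)^{2+\nu}=\Big(\frac{\Gamma_2(t)}a\Big)^{4+3\nu}\le1,\tag{13}
$$
which gives $\mu kr\le G$.

If $a>1$, then $a=\Gamma_2(t)$. Let
$$
k:=1,\qquad r:=\sqrt{t/\mu},\qquad R:=a^2r .
$$
Then $G=\mu r$ and $\mu/(Hr^\nu)=a^{2+3\nu/2}$. Hence $G/R^{1+\nu}=Ha^{-\nu/2}\le H$. Also $Hr^{2+\nu}\le\mu r^2=t\le E$, so $r\le D$.

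*The sequence of blocks.* Set $t_1:=\max\{\varepsilon,t_c\}$ and
$$
a_j:=\Gamma(t_j),\qquad b_j:=\big(8\max\{1,a_j\}\big)^{14},\qquad t_{j+1}:=t_j/b_j .
$$
Let $J$ be the last index with $t_J\ge\varepsilon$. Define block $j$ by the formulas above with $t=t_j$. Condition (a) and the first four inequalities in (12) hold by construction.

If $\varepsilon\ge t_c$, then $J=1$ and (c) is empty. Otherwise all $t_j\le t_c$, so $a_j=\Gamma_2(t_j)$ and equality holds in (13). For both types of blocks we then have
$$
r_j=\sqrt{\frac{t_j\min\{1,a_j\}}\mu},\qquad G_j=\sqrt{\frac{\mu t_j}{\min\{1,a_j\}}},\qquad R_j=r_j\max\{1,a_j\}^2 .
$$
Since $0\le\nu/(4+3\nu)\le1/7$, we have $a_j\le a_{j+1}\le b_j^{1/7}a_j$. It follows that $G_{j+1}\le G_j$ and $r_{j+1}\le b_j^{-3/7}r_j$. Therefore
$$
R_{j+1}\le b_j^{-1/7}\max\{1,a_j\}^2\,r_j=r_j/64,
$$
and (c) holds.

*The total length.* If $t_1<E$, then $\Gamma=\Gamma_1\le1$ on $[t_1,E]$, and
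$$
I(t_1)\le\frac{1+\nu}{a_1\ln2}\le6k_1 .
$$
If $t_1=E$, then $I(t_1)=0$. When $\varepsilon<t_c$, we also need the range below $t_1$. There $\Gamma$ is nonincreasing, so
$$
\int_{t_{j+1}}^{t_j}\frac{dt}{t\ln(1+\Gamma(t))}\le\frac{\ln b_j}{\ln(1+a_j)}\le84k_j .
$$
For $a_j\le1$, the last step uses $\ln(1+a_j)\ge a_j\ln2$. For $a_j>1$, it uses $8a_j\le(1+a_j)^3$. Since $t_{J+1}<\varepsilon$, summation gives $I(\varepsilon)\le90N$. This completes (12).

*Restoring the constants.* Let $\hat H:=2^{-16}H$, $\hat\mu:=4\mu$ and $\hat D:=D/3$, with the corresponding $\hat E,\hat\Gamma,\hat I$. The ratio $E/\hat E$ is bounded by an absolute constant, so $I(\hat E/16)=O(1)$. If $16\varepsilon>\hat E$, then $I(\varepsilon)=O(1)$, and the theorem is vacuous for large $C$.

Otherwise, apply the construction with the new parameters and accuracy $16\varepsilon$. It satisfies (a)–(c), and $G_Jr_J/8\ge2\varepsilon$. For an absolute constant $C_1\ge1$, we have $\hat\Gamma(16t)\le C_1\Gamma(t)$. Since $\ln(1+C_1a)\le C_1\ln(1+a)$,
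$$
90N\ge\hat I(16\varepsilon)=\int_\varepsilon^{\hat E/16}\frac{dt}{t\ln(1+\hat\Gamma(16t))}\ge\frac{I(\varepsilon)-I(\hat E/16)}{C_1}.
$$
The theorem now follows from Lemma 4. ∎

## D Proof of Theorem 3

### D.1 Upper bound

Initialize as in Algorithm 2. We first reduce the gap to $\bar t:=\max\{\varepsilon,EK^{-\alpha}\}$. For this, we show that a gap $t\le E$ can be halved in $O((E/t)^{1/\alpha})$ calls. For $q=\infty$, a stage of Algorithm 2 does so by Section B.2.

Let $q<\infty$. Put $\sigma:=t/8$ and $d(u):=(\|u-\bar x\|_q/D)^q$, so that $0\le d\le1$ on $Q$. Add $\sigma d$ to $\psi$, and hence to $F$ and $\phi$. This changes the gap by at most $\sigma$. Starting from $\gamma=1$, repeat Step 2 of Algorithm 2 until the modified gap is at most $3t/8$. Then remove $\sigma d$. The resulting gap is at most $t/2$.

At every trial, the modified gap $\ell$ lies in $[3t/8,9t/8]$. Clarkson's inequality [7] states that for $q\ge2$,
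$$
\Big\|\frac{a+b}2\Big\|_q^q+\Big\|\frac{a-b}2\Big\|_q^q\le\frac{\|a\|_q^q+\|b\|_q^q}2 .
$$
Thus, if $v$ minimizes $\Phi=\psi+\sigma d+\text{affine}$, then for all $u\in Q$,
$$
\Phi(v)\le\Phi\Big(\frac{u+v}2\Big)\le\frac{\Phi(u)+\Phi(v)}2-\sigma\Big(\frac{\|u-v\|_q}{2D}\Big)^q .
$$
For the modified composite term, this gives
$$
\rho(\gamma\ell)\le2D\Big(\frac{\gamma\ell}{2\sigma}\Big)^{1/q}\le5D\gamma^{1/q},\qquad \delta\le125E\gamma^{1+\alpha}.
$$
If $\gamma\le(t/E)^{1/\alpha}/700$, then $\delta\le\gamma\ell/2$, and the trial is accepted by (3). Now (7) gives the claimed cost.

Since $1\le\alpha\le7/2$, the costs of successive halvings are dominated by a geometric series. The gap reaches $\bar t$ after $O((E/\bar t)^{1/\alpha})=O(N_q)$ calls.

If $\bar t=\varepsilon$, we are done. Otherwise $N_q=K$ and
$$
\Gamma_2(\bar t)^{-(4+3\nu)}=\kappa^{2+\nu}K^{-\alpha\nu}=K^{4+3\nu},
$$
so $\Gamma_2(\bar t)=1/K$. Continue with the stages of Algorithm 2. By Section B.2, a stage that starts with $\Gamma_2(t)=a$ costs $O(1+1/a)$ calls. It multiplies $a$ by at least $\max\{2,a\}^{\nu/(4+3\nu)}$.

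The stages with $a<2$ therefore cost $O_\nu(K)$ in total. Each later stage costs $O(1)$ and multiplies $\ln a$ by at least $1+\nu/(4+3\nu)$. By (5), $\ln\Gamma_2(\varepsilon)\le\ln(E/\varepsilon)$. So there are $O_\nu(\ln\ln(E/\varepsilon))$ such stages. ∎

### D.2 Lower bound

The given $\psi$ satisfies (1), since $\|\cdot\|_q\le\|\cdot\|_2$. Let $k:=\lfloor2^{-20}N_q\rfloor$, and assume $k\ge1$. Set
$$
S:=32k,\qquad r:=\frac D{2k^{1/q}},\qquad t:=\frac{2^{-15}Hr^{2+\nu}}{k^{1+\nu}}\ge2^{-18}Ek^{-\alpha}\ge4\varepsilon .
$$
For distinct indices $\pi_1,\dots,\pi_k$ and signs $\sigma_1,\dots,\sigma_k$, define
$$
f(x):=\frac tS\,M_k(-S,u_1,\dots,u_k),\qquad u_i:=\frac Sr\,\sigma_ix^{(\pi_i)} .
$$
By Lemma 3, $f$ is convex, and the Hölder constant of its Hessian in $\ell_\infty$ is at most $32tS^{1+\nu}/r^{2+\nu}\le H$. The same bound holds in $\ell_q$, because $\|\cdot\|_\infty\le\|\cdot\|_q$.

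We choose the indices and signs by the resisting oracle of [14]. Consider a method that makes $k-1$ queries, and regard its output as the $k$-th point. At the $i$-th point, let $\pi_i$ be an unused coordinate of largest absolute value, and choose $\sigma_i$ so that $u_i\ge0$. Whatever the later choices, $u_j\le u_i$ at this point for all $j>i$. By part 3 of Lemma 3, the function $f$ near this point does not depend on those choices. So all the answers agree with the final function.

At the output, $u_k\ge0$, and hence $F\ge-4kt/S=-t/8$.

The point with $x^{(\pi_i)}=-\sigma_ir$ and zeros elsewhere is feasible, and there $F\le-t+\mu kr^2/2$. Since
$$
\frac{\mu kr^2}t=2^{15+\nu}\Big(\frac kK\Big)^{2+\nu+\nu/q}\le1,
$$
we obtain $F^*\le-t/2$. The residual of the output is therefore at least $3t/8>\varepsilon$. ∎
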